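# Heteroskedastic SVARs with latent volatility: robustness and spurious precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the posterior distribution concentrates in structural vector autoregressions fitted with stochastic volatility, shock-specific Markov switching or Student-$t$ errors, when the true volatility process is unknown. The true shocks are conditionally normal, and their variances may break at unknown dates, drift, or move together. We prove two results. First, the posterior concentrates on the correct identified set even when the volatility model is wrong. Second, if some shocks have proportional variances, the posterior does not revert to the prior within that set. It collapses on a single rotation, which is uniformly distributed over repeated samples. Credible intervals for the affected impulse responses then have vanishing length and vanishing coverage. This happens even when the posterior overwhelmingly supports heteroskedasticity of every shock. Both results come from one convexity property of the likelihood. We also show how to recover the identified set from the output of the standard estimator.

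*Keywords*: heteroskedastic SVAR, stochastic volatility, set identification, misspecification, posterior concentration.

## I. Introduction

Changes in volatility identify a structural shock if its variance is not proportional to that of another shock. We call two shocks *tied* when their variances are proportional. Bacchiocchi, Bastianin, Kitagawa and Mirto (2024, henceforth BBKM) study ties in a heteroskedastic structural vector autoregression (HSVAR) with two regimes and a known break date. They describe the identified set, propose robust Bayesian inference for it, and find that a tie is plausible in a standard model of the oil market. They leave open the cases of more regimes and unknown break dates.

Applied researchers often handle unknown volatility by giving each shock its own latent volatility process. Such a model is unlikely to be correct, and it assigns probability zero to a tie between heteroskedastic shocks. Its use therefore raises two questions. Does a wrong volatility model still find the right shocks? And if some shocks are tied, does the posterior say so by remaining diffuse?

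Our first contribution is an affirmative answer to the first question. Consider any model that gives the shocks independent latent volatility paths, and any true paths. In every finite sample, the expected log-likelihood is globally maximized at the true autoregressive coefficients and the true impact matrix (Theorem 1). For stochastic volatility, shock-specific Markov switching and Student-$t$ errors, the posterior concentrates on the identified set (Theorem 2). The rate is nearly parametric if the true variances are bounded or log-normal. The true volatilities need not be stationary, persistent or independent of each other.

Our second contribution is a negative answer to the second question. When shocks are tied, the posterior concentrates on one point of the identified set, up to labels and signs. The point is uniformly distributed over the set and does not depend on the prior for the structural parameters (Theorem 3). The researcher thus obtains a tight posterior whether or not the shocks are identified. Checking that each shock is heteroskedastic does not reveal the problem (Corollary 2).

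The two answers have the same source. The log-likelihood of a shock is convex in its squared values. The curvature penalizes mixtures of shocks with different variance paths by an amount of order $T$. Among tied shocks this penalty is zero, but the same curvature creates random differences of order $\sqrt T$ in the log-likelihood. The posterior treats those differences as evidence. The gap between the two orders also provides a way to recover the identified set (Theorem 4).

Section II presents the framework and the likelihood inequality. Section III studies the posterior, and Section IV concludes. All proofs are in the appendices.

### I.1 Related literature

Identification through heteroskedasticity goes back to Sentana and Fiorentini (2001) and Rigobon (2003). That tied shocks are identified up to a rotation is known; see BBKM (Theorem 1) and, for general paths, Milunovich (2026). Our subject is the behaviour of the estimators in use. These include stochastic volatility models (Bertsche and Braun, 2022; Chan, Koop and Yu, 2024; Lütkepohl et al., 2026), shock-specific Markov switching (Shang and Woźniak, 2026) and Student-$t$ likelihoods (Lanne, Meitz and Saikkonen, 2017).

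Robustness to misspecified fixed regimes was established by Rigobon (2003) and Sims (2020). For stochastic volatility likelihoods, Lewis (2021) and Bertsche and Braun (2022) report robustness in simulations, but we know of no proof. Gouriéroux, Monfort and Renne (2017) and Fiorentini and Sentana (2023) study pseudo-likelihoods for independent shocks. Montiel Olea, Plagborg-Møller and Qian (2022) stress that shared volatility violates independence.

The closest result to Theorem 2 is due to Kawanabe and Müller (2005). They show that many estimating equations of independent component analysis remain valid under dependent variances, and they study local stability. Our result is global, allows ties, and covers serially dependent latent states and estimated lags. Convexity in squared arguments is used for related purposes by Palmer, Kreutz-Delgado and Makeig (2010), Palmer and Makeig (2012) and Eskenazis, Nayar and Tkocz (2018). Combining such an inequality with Hadamard's is familiar in source separation (Pham, 2001).

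When the likelihood is flat on an identified set, the conditional prior on that set survives (Poirier, 1998; Moon and Schorfheide, 2012; Giacomini and Kitagawa, 2021). Theorem 3 shows that this description fails for latent volatility models. It is instead a relative of the unstable posteriors of Berk (1966), and of overconfident selection among equally wrong models (Yang and Zhu, 2018; Huggins and Miller, 2023). Chamberlain and Imbens (1996) observed misleading precision with many irrelevant instruments.

## II. HSVARs with latent volatility: definitions and a likelihood inequality

### II.1 Econometric framework

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a path $x=(x_1,\dots,x_T)$, let $\|x\|_p=(T^{-1}\sum_t|x_t|^p)^{1/p}$. Products and powers of paths are taken date by date. The positive constants $c$ and $K$ do not depend on $T$ and may change from line to line.

The $n$ observed variables follow
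$$y_t=B_*X_t+C_*\varepsilon_t,\qquad \varepsilon_{jt}=v_{jt}^{1/2}z_{jt},\qquad t=1,\dots,T. \tag{1}$$
Here $X_t=(1,y_{t-1}',\dots,y_{t-l}')'$, presample values are fixed, $C_*$ is nonsingular, and the $z_{jt}$ are independent standard normal variables.

The variance paths $v_j\in(0,\infty)^T$ are nonrandom. Random volatility that is independent of $z$ is covered by conditioning. We normalize $\|v_j\|_1=1$, so $v_j$ and $C_*$ may depend on $T$. Shocks $i$ and $j$ are then tied if $v_i=v_j$. Ties partition the shocks into *blocks*.

**Definition 1 (Identified set).** Let $\mathcal Q$ be the group of orthogonal matrices that are block diagonal for this partition. Let $\mathcal U$ be the set of their row permutations. The identified set for the impact matrix is
$$\mathcal C=\{C_*U':U\in\mathcal U\}.$$

These are the impact matrices compatible with the path of covariance matrices of the innovations. Without ties, $\mathcal C$ consists of $C_*$ up to the order and signs of its columns.

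### II.2 The working model

The researcher does not know how the $v_j$ were generated. The fitted model gives the shocks independent precision paths $w\in(0,\infty)^T$. The path of shock $k$ has law $P_{\eta_k}$, with a hyperparameter $\eta_k\in H$. Given its path, a shock is independent over time and $N(0,1/w_t)$ at date $t$.

The log-density of one shock series is therefore $F_\eta(x)=f_\eta(x^2)$, where
$$f_\eta(s)=\log\int\prod_t(w_t/2\pi)^{1/2}e^{-w_ts_t/2}\,P_\eta(dw),\qquad s\in[0,\infty)^T. \tag{2}$$
We assume $f_\eta(0)<\infty$. The function $f_\eta$ is nonincreasing in each argument, and it is convex by Hölder's inequality.

The parameter is $\theta=(A,B,\eta_1,\dots,\eta_n)$, where $A$ is nonsingular with rows $a_k'$. The log-likelihood is
$$\ell_T(\theta)=T\log|\det A|+\sum_kF_{\eta_k}(x_k),\qquad x_{kt}=a_k'(y_t-BX_t).$$
Its expectation under (1) is $\bar\ell_T(\theta)$. The implied impact matrix, for shocks with unit sample second moment, is
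$$C(\theta)=A^{-1}\operatorname{diag}(\|x_1\|_2,\dots,\|x_n\|_2).$$

### II.3 The expected log-likelihood

For a scale and hyperparameter $\xi=(\tau,\eta)\in(0,\infty)\times H$, and for $z\sim N(0,I_T)$, define
$$G_\xi(v)=T\log\tau+Ef_\eta(\tau^2vz^2),\qquad J(v)=\sup_\xi G_\xi(v).$$
Thus $J(v)$ is the best expected fit to a single series with variance path $v$.

**Theorem 1 (Global optimality under misspecification).** *Suppose each $J(v_j)$ is finite, and put $\ell^*=\sum_jJ(v_j)-T\log|\det C_*|$. Then*
$$\bar\ell_T(\theta)\le\ell^*\quad\text{for every }\theta.$$
*For every $U\in\mathcal U$, the value $\ell^*$ is the supremum of $\bar\ell_T$ over parameters with $B=B_*$ and $A=\operatorname{diag}(\tau)UC_*^{-1}$, $\tau\in(0,\infty)^n$.*

*Proof.* See Appendix A.

The theorem assumes no relation between the true paths and the laws $P_\eta$. It also shows that, after optimizing scales and hyperparameters, all points of the identified set fit equally well on average.

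## III. The posterior distribution in large samples

### III.1 Assumptions

**Assumption 1 (Data).** The matrix $B_*$ is fixed and defines a stable VAR, and $C_*$ converges to a nonsingular $C_\infty$. For all large $T$ the blocks are the same, and
$$\|v_j\|_5+\|1/v_j\|_1\le K,\qquad \|v_i-v_j\|_1\ge c\quad\text{for }i,j\text{ in different blocks}.$$

This allows arbitrarily many breaks at unknown dates. After normalization, it also holds for almost every realization of a stationary ergodic vector of variances with $E(v_{jt}^5+1/v_{jt})<\infty$, whatever its cross-sectional dependence.

Let $e_\eta(s)$ and $\Sigma_\eta(s)$ be the working model's conditional mean and covariance of $w$ given $x^2=s$. Then
$$\nabla f_\eta=-e_\eta/2,\qquad \nabla^2f_\eta=\Sigma_\eta/4.$$

**Assumption 2 (Working model).** The set $H$ is a compact convex subset of a Euclidean space. There are $\gamma\in(0,1)$ and a positive nonincreasing function $\kappa$ such that the following hold for all $T,s,\eta,\eta'$, with $\bar s_t=\sum_r\gamma^{|t-r|}s_r$.

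- (a) $f_\eta(0)\ge-KT$ and $f_\eta(s)\le KT-\sum_t\log(1+s_t)$.
- (b) $\|e_\eta(s)\|_\infty\le K$.
- (c) $\operatorname{diag}(\kappa(\bar s_t))\preceq\Sigma_\eta(s)\preceq KI_T$.
- (d) $|f_\eta(s)-f_{\eta'}(s)|\le KT|\eta-\eta'|(1+\|s\|_2^2)$ and $\|e_\eta(s)-e_{\eta'}(s)\|_2\le K|\eta-\eta'|(1+\|s\|_2)$.

The lower bound in (c) is the substantive condition. It says that volatility remains latent: the data never reveal a given date's variance exactly. A fixed number of known regimes, as in BBKM, does not satisfy it.

**Proposition 1 (Standard working models).** *Assumption 2 holds in each of the following cases.*

1. *Stochastic volatility: $w_t=e^{-h_t}$, where $h$ is a stationary zero-mean Gaussian AR(1). Its coefficient is $\rho\in[0,\rho_1]$ with $\rho_1<1$, and its innovation standard deviation is $\omega\in[\omega_0,\omega_1]\subset(0,\infty)$.*
2. *Shock-specific Markov switching with finitely many states, at least two, and a uniform initial law. The ordered precision levels lie in a compact subinterval of $(0,\infty)$. Their gaps and all transition probabilities are at least some $p_0>0$.*
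3. *Student-$t$ errors with degrees of freedom in a compact subinterval of $[1,\infty)$.*

*Proof.* See Appendix D.

The parameter space is
$$\Theta=\{\theta:\|A\|_{op},\ \|A^{-1}\|_{op},\ |B|\le R;\ \eta_k\in H\}.$$
Here $R$ is any fixed number above a threshold $R_0$, specified after Lemma 1.

**Assumption 3 (Prior).** The prior $\Pi$ is supported on $\Theta$. It gives mass at least $cr^K$ to every ball of radius $r\le1$ centred in $\Theta$.

A density bounded away from zero suffices. Assumptions 1–3 are maintained below, except as modified in Corollary 2. To treat Bayesian and likelihood inference together, define the level sets
$$\mathcal L_T(b)=\{\theta\in\Theta:\ell_T(\theta)\ge\max_\Theta\ell_T-b\}.$$

### III.2 Concentration on the identified set

Fix $\epsilon\in(0,1/30)$ and put
$$v_{\max}=\max_{j,t}v_{jt},\qquad r_T=T^{-1/2+\epsilon}v_{\max}^{3/2}.$$
Assumption 1 gives $v_{\max}\le KT^{1/5}$, so $r_T=o(T^{-1/6})$. For bounded or stationary log-normal variances, the rate is within an arbitrarily small power of $T^{-1/2}$.

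**Theorem 2 (Robustness).** *We have $\Pi(\mathcal L_T(\log^2T)\mid y)\to_p1$. With probability tending to one, every $\theta\in\mathcal L_T(\log^2T)$ satisfies*
$$|B-B_*|+\operatorname{dist}(C(\theta),\mathcal C)\le r_T.$$

*Proof.* See Appendix C.

The posterior and the maximum likelihood estimator therefore recover the fixed-horizon impulse responses to every untied shock, up to its label and sign. Ties among other shocks do not affect this conclusion. The best-fitting hyperparameters need not be unique or convergent.

### III.3 Collapse within the identified set

Let $d_\pm(C_1,C_2)=\min_P|C_1-C_2P|$, where $P$ ranges over signed permutation matrices.

**Theorem 3 (Spurious precision).** *There are random matrices $\hat Q_T$, each uniformly (Haar) distributed on $\mathcal Q$, such that for every nonnegative sequence $b_T=o(\sqrt T)$,*
$$\sup_{\theta\in\mathcal L_T(b_T)}d_\pm\big(C(\theta),C_*\hat Q_T\big)\to_p0.$$
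*They do not depend on $\Pi$. In particular, for every $\delta>0$,*
$$\Pi\Big(d_\pm\big(C(\theta),C_*\hat Q_T\big)>\delta\ \Big|\ y\Big)\to_p0.$$

*Proof.* See Appendix C.

An impulse response, together with a rule for labelling and signing the shock, is a measurable real function $\psi(C,B)$ that is invariant under signed column permutations.

**Corollary 1 (Credible intervals).** *Suppose $\psi$ is continuous at $(C_\infty Q,B_*)$ for almost every $Q\in\mathcal Q$. Then both endpoints of an equal-tailed credible interval for $\psi(C(\theta),B)$, of any fixed level in $(0,1)$, equal*
$$\psi(C_\infty\hat Q_T,B_*)+o_p(1).$$
*If $\psi(C_\infty Q,B_*)$ has no atoms under uniform $Q$, the probability that the interval covers the true response tends to zero.*

*Proof.* See Appendix C.

There are no atoms if the selected shock belongs to a given block of size at least two and the response is not identically zero on that block. Indeed, a nonzero linear function of a uniform unit vector in two or more dimensions has no atoms.

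### III.4 Checks for heteroskedasticity

In a model with independent stochastic volatilities, heteroskedastic shocks are almost surely untied. This motivates verifying identification by assessing whether each $\omega_k$ is zero (Lütkepohl et al., 2026). The next result admits $\omega_k=0$, meaning $w\equiv1$.

**Corollary 2 (Heteroskedasticity checks miss ties).** *Let Assumption 1 hold with $\|v_j-1\|_2\ge c$ for all $j$. Fit the stochastic volatility model with $\omega_k\in[0,\omega_1]$ and $R$ sufficiently large. Let the prior dominate a positive multiple of Lebesgue measure on $\Theta$; it may also put mass on $\omega_k=0$.*

*Then there is $\omega_0>0$ such that, with probability tending to one,*
$$\Pi(\min_k\omega_k<\omega_0\mid y)\le e^{-cT}.$$
*Theorems 2 and 3 and Corollary 1 continue to hold.*

*Proof.* See Appendix D.

For example, let two shocks share one nondegenerate Gaussian AR(1) log-volatility process. Each shock separately can then have exactly the distribution that the researcher assumes. The posterior correctly finds both heteroskedastic, and it reports a precise but random rotation of them.

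### III.5 Recovering the identified set

Although the reported rotation is uninformative, Theorem 2 places it close to the correct set. It remains to find the blocks and rotate within them.

**Algorithm 1.**

- *(Step 1)* Take a posterior draw or a likelihood maximizer $\theta$, and put $\hat\varepsilon_k=x_k/\|x_k\|_2$.
- *(Step 2)* For $i\ne k$, compute
$$\hat D_{ik}=\frac1{3T}\sum_t\big(\hat\varepsilon_{it}^4+\hat\varepsilon_{kt}^4-6\hat\varepsilon_{it}^2\hat\varepsilon_{kt}^2\big).$$
Link $i$ and $k$ if $\hat D_{ik}\le T^{-1/6}$, and take the connected components as blocks.
- *(Step 3)* Form $\hat{\mathcal U}$ from these blocks as in Definition 1. Report $\hat{\mathcal C}=\{C(\theta)U':U\in\hat{\mathcal U}\}$.

**Theorem 4 (Estimation of the identified set).**

*(a) The Hausdorff distance between $\hat{\mathcal C}$ and $\mathcal C$ is $O_p(r_T)$.*

*(b) If $b_T/\sqrt T\to\infty$ and $b_T/T\to0$, the Hausdorff distance between $\{C(\theta):\theta\in\mathcal L_T(b_T)\}$ and $\mathcal C$ tends to zero in probability.*

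*Proof.* See Appendix C.

Part (a) supplies the set of rotations from which bounds like those of BBKM are computed, without a model of regimes or break dates. Part (b) is a level-set estimator in the sense of Chernozhukov, Hong and Tamer (2007). Together with Theorem 3, it shows that $\sqrt T$ is the exact threshold under ties. Likelihood ratio regions with critical values of smaller order, including chi-square values, shrink to a random point.

## IV. Conclusion

Standard latent volatility models find the correct identified set under broad misspecification. They also select one point in it when nothing distinguishes that point in the population. Posterior concentration alone is therefore no evidence of identification, and ties have to be examined separately, as BBKM do for two regimes.

The analysis requires conditionally normal shocks and volatility that is independent of the standardized innovations. It does not cover GARCH feedback, leverage, or working models in which the shocks share a latent state. The speed of the collapse and exactly calibrated confidence regions for $\mathcal C$ remain open.

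## Appendix A. Proof of Theorem 1

All expectations are finite, because $f_\eta$ lies between an affine function and $f_\eta(0)$.

*Coordinates.* We have $J(d^2v)=J(v)-T\log d$. Put
$$d_j=\exp(J(v_j)/T),\qquad \tilde v_j=d_j^2v_j,\qquad D=\operatorname{diag}(d_j).$$
Then $D$ is constant on blocks and $J(\tilde v_j)=0$. Every nonsingular $A$ has a unique representation
$$A=\operatorname{diag}(\tau)\,UDC_*^{-1}, \tag{A.1}$$
where $\tau_k>0$ and the rows $u_k'$ of $U$ have unit length. Write $\xi_k=(\tau_k,\eta_k)$. The residuals are
$$x_{kt}=x^0_{kt}+\zeta_k'X_t,\qquad x^0_{kt}=\tau_ku_k'D\varepsilon_t,\qquad \zeta_k=(B_*-B)'a_k.$$
The $x^0_{kt}$ are normal and independent over $t$, with variances $\tau_k^2\sum_ju_{kj}^2\tilde v_{jt}$. Hence
$$\bar\ell_T(\theta)=\ell^*+T\log|\det U|+\sum_kG_{\xi_k}\Big(\sum_ju_{kj}^2\tilde v_j\Big)-\sum_kN_k, \tag{A.2}$$
where $N_k=EF_{\eta_k}(x_k^0)-EF_{\eta_k}(x_k)$. We show that each of the three terms after $\ell^*$ is nonpositive.

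*The determinant.* The singular values of $U$ satisfy $\sum_i\sigma_i^2=n$. Therefore
$$\log|\det U|\le\sum_i(\sigma_i-1)=-\tfrac12\sum_i(\sigma_i-1)^2=-\tfrac12\operatorname{dist}(U,O(n))^2. \tag{A.3}$$

*Mixing of shocks.* The function $G_\xi$ inherits convexity from $f_\eta$. Since $\sum_ju_{kj}^2=1$,
$$G_{\xi_k}\Big(\sum_ju_{kj}^2\tilde v_j\Big)\le\sum_ju_{kj}^2G_{\xi_k}(\tilde v_j)\le0.$$

*The lags.* Drop the index $k$ and define
$$\phi_t(u)=F_\eta(x_1,\dots,x_{t-1},u,x^0_{t+1},\dots,x^0_T),\qquad m_t=\zeta'X_t.$$
Telescoping gives
$$N=\sum_tE\big[\phi_t(x_t^0)-\phi_t(x_t^0+m_t)\big]. \tag{A.4}$$
Conditional on $(\varepsilon_r)_{r\ne t}$, both $\phi_t$ and $m_t$ are fixed, and $x_t^0$ is centred normal. The function $\phi_t$ is even and nonincreasing in $|u|$, while $|x_t^0+m_t|$ stochastically dominates $|x_t^0|$. Each summand is thus nonnegative. This proves $\bar\ell_T\le\ell^*$.

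*Equality.* Let $B=B_*$ and $U\in\mathcal U$, and let $j(k)$ be an index in the block supporting $u_k$. Then (A.2) becomes
$$\bar\ell_T(\theta)=\ell^*+\sum_kG_{\xi_k}(\tilde v_{j(k)}). \tag{A.5}$$
Its supremum over the $\xi_k$ is $\ell^*$. Finally, $UD=\operatorname{diag}(d_{j(k)})U$, so $D$ can be absorbed into $\tau$. ∎

## Appendix B. Auxiliary results

Throughout, $T$ is large and we use the coordinates (A.1).

Let $W_t=(y_t',X_t')'$. By stability, $EW_t$ is bounded, and $W-EW$ is a convolution of $\varepsilon$ with a geometrically decaying kernel. By Young's inequality, this map and its adjoint are bounded in every $\|\cdot\|_p$. For $\theta\in\Theta$ we have $x_{kt}=\beta_k'W_t$, where $\beta_k'=(a_k',-a_k'B)$ lies in a fixed closed ball $\mathcal B$.

**Lemma 1 (Scales).** *The $d_j$ lie in $[c,K]$, and the suprema $J(\tilde v_j)=0$ are attained. There is $K_0$ such that $G_\xi(\tilde v_j)\ge-T$ implies $\tau\in[1/K_0,K_0]$.*

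*Proof.* Let $\|v\|_1+\|1/v\|_1\le K$. In Assumption 2(a), use $\log(1+s)\ge0$ when $\tau\le1$, and $\log(1+s)\ge\log s$ when $\tau>1$. Since $-\log v_t\le1/v_t$, this gives
$$G_\xi(v)\le T(K-|\log\tau|).$$
Parts (a) and (b) also give $f_\eta(s)\ge-KT(1+\|s\|_1)$, so $G_{(1,\eta)}(v)\ge-KT$.

Taking $v=v_j$ bounds $|J(v_j)|/T$, and hence $d_j$. Taking $v=\tilde v_j$ gives the remaining claims, by continuity of $G_\xi$ in $\xi$. ∎

Let $\Theta^\circ$ be the set of parameters with $B=B_*$, $U\in\mathcal U$ and all $\xi_k\in[1/K_0,K_0]\times H$. In the coordinates $(U,\xi)$ it is a fixed compact set. Choose $R_0>1$ so that $\Theta^\circ\subset\Theta$ whenever $R\ge R_0$. This choice uses only Assumptions 1 and 2(a)–(b). By (A.5), for every $U\in\mathcal U$ some point of $\Theta^\circ$ with that $U$ attains $\bar\ell_T=\ell^*$.

For general $\theta$, assign to row $k$ a block $I$ that maximizes $\sum_{j\in I}u_{kj}^2$. Call the maximum $1-\lambda_k$, which is at least $1/n$, and pick $j(k)\in I$. Put
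$$g_k=G_{\xi_k}(\tilde v_{j(k)})\le0,\qquad \Delta^2=|B-B_*|^2+\operatorname{dist}(U,O(n))^2+\sum_k\lambda_k.$$

**Lemma 2 (Curvature).** *Uniformly over $\Theta$,*
$$\bar\ell_T(\theta)\le\ell^*-cT\Delta^2+\sum_k(1-\lambda_k)g_k. \tag{B.1}$$
*Moreover, for all $j$ and $k$,*
$$c\le\frac1T\sum_t\tilde v_{jt}^2\,\frac{\partial^2G_{\xi_k}}{\partial v_t^2}(\tilde v_j)\le K. \tag{B.2}$$

*Proof.* On $\Theta$, all $\tau_k$ lie in $[c,K]$.

*Step 1: good dates.* Choose $\varrho<1$ larger than both $\gamma$ and the spectral radius of the companion matrix. Put
$$V_t=\sum_r\varrho^{|t-r|}\sum_j(v_{jr}+1/v_{jr}).$$
Then $\|V\|_1\le K$. The moving-average representation gives $\sum_r\gamma^{|t-r|}E|W_r|^2\le KV_t$. Call $t$ *good* if $t>l$ and $V_t\le L$. At most $l+KT/L$ dates are not good.

Let $i$ and $j$ be in different blocks. Comparing means gives $|d_i^2-d_j^2|\le\|\tilde v_i-\tilde v_j\|_1$. Hence
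$$d_i^2\|v_i-v_j\|_1\le2\|\tilde v_i-\tilde v_j\|_1,$$
and so $\|\tilde v_i-\tilde v_j\|_1\ge c$. By Cauchy–Schwarz, the dates that are not good contribute at most $K(l/T+1/L)^{1/2}$ to this norm. We can therefore fix $L$ so that at least half of the dates are good and
$$\sum_{t\text{ good}}(\tilde v_{it}-\tilde v_{jt})^2\ge cT. \tag{B.3}$$

*Step 2: mixing of shocks.* Let $v$ be in the convex hull of the $\tilde v_j$, and put $s=\tau^2vz^2$. By Assumption 2(c),
$$\nabla^2G_\xi(v)=\frac{\tau^4}4E\big[\operatorname{diag}(z^2)\Sigma_\eta(s)\operatorname{diag}(z^2)\big]\succeq\frac{\tau^4}4\operatorname{diag}\big(E[z_t^4\kappa(\bar s_t)]\big).$$
At a good date, $E\bar s_t\le K$. The event $\{|z_t|\ge1,\ \bar s_t\le10E\bar s_t\}$ has probability at least $1/5$. Thus
$$\nabla^2G_\xi(v)\succeq c\operatorname{diag}(1\{t\text{ good}\}).$$
This proves the lower bound in (B.2). The upper bound follows from $\Sigma_\eta\preceq KI$.

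Apply Jensen's inequality to the convex function $G_{\xi_k}(v)-\frac c2\sum_{t\text{ good}}v_t^2$, with weights $p_j=u_{kj}^2$. It gives
$$\sum_jp_jG_{\xi_k}(\tilde v_j)-G_{\xi_k}\Big(\sum_jp_j\tilde v_j\Big)\ge\frac c2\sum_{i<j}p_ip_j\sum_{t\text{ good}}(\tilde v_{it}-\tilde v_{jt})^2.$$
Pairs in different blocks have total weight $\frac12\{1-\sum_I(\sum_{j\in I}p_j)^2\}\ge\lambda_k/2$. By (B.3) and $G_\xi(\tilde v_j)\le0$,
$$G_{\xi_k}\Big(\sum_jp_j\tilde v_j\Big)\le(1-\lambda_k)g_k-cT\lambda_k. \tag{B.4}$$

*Step 3: the lags.* We have $\partial e_{\eta,t}/\partial s_t=-\Sigma_{\eta,tt}/2$ and $e_\eta\ge0$. Integrating over $[s_t,s_t+1]$ gives $e_{\eta,t}(s)\ge\kappa(\bar s_t+1)/2$.

In the notation of (A.4), put
$$\Lambda_t=\sum_{r<t}\gamma^{t-r}x_r^2+\sum_{r>t}\gamma^{r-t}(x^0_r)^2.$$
Then $-\phi_t'(u)\ge\kappa(\Lambda_t+5)/2$ for $u\in[1,2]$. Conditional on $(\varepsilon_r)_{r\ne t}$, the $t$-th summand in (A.4) equals
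$$\int_0^\infty-\phi_t'(u)\big[P(|x_t^0|\le u)-P(|x_t^0+m_t|\le u)\big]\,du.$$
The integrand is nonnegative.

At a good date, the variance of $x_t^0$ lies in $[c,K]$. For $u\in[1,2]$, the derivative of the bracket with respect to $|m_t|$ is nonnegative, and it is at least $c|m_t|$ when $|m_t|\le1$. The unconditional summand is therefore at least
$$cE\big[\kappa(\Lambda_t+5)\min(m_t^2,1)\big].$$

At a good date we also have $E\Lambda_t\le K$ and $EX_tX_t'\succeq cI$. To see the latter, note that $EX_t$ is bounded. Given earlier shocks, the lag vector is a uniformly invertible affine function of $(\varepsilon_{t-1},\dots,\varepsilon_{t-l})$, whose variances are bounded below.

Since $m_t$ is normal, $Em_t^4\le3(Em_t^2)^2$. The Paley–Zygmund inequality gives $P(m_t^2\ge Em_t^2/2)\ge1/12$. So with probability at least $1/24$, both $m_t^2\ge c|\zeta|^2$ and $\Lambda_t\le K$. As $\zeta$ is bounded, $N_k\ge cT|\zeta_k|^2$. Hence $\sum_kN_k\ge cT|B-B_*|^2$.

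Substituting this bound, (A.3) and (B.4) into (A.2) proves (B.1). ∎

The next lemma uses two published inequalities for a $C^2$ function $\phi$ of a standard normal vector. The first is the Gaussian Poincaré inequality in $L^p$, $p\ge2$ (Pisier, 1986):
$$E|\phi-E\phi|^p\le K_pE|\nabla\phi|^p. \tag{B.5}$$
The second is Theorem 2.2 of Chatterjee (2009). If $E\phi^4<\infty$ and $\sigma^2=\operatorname{Var}\phi>0$, then
$$d_{TV}\big(\phi,N(E\phi,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}(E|\nabla\phi|^4)^{1/4}(E\|\nabla^2\phi\|_{op}^4)^{1/4}. \tag{B.6}$$

For $x_t=\beta'W_t$, define $Z_T(\beta,\eta)=T^{-1/2}\{F_\eta(x)-EF_\eta(x)\}$. Then
$$S_T(\theta):=T^{-1/2}\{\ell_T(\theta)-\bar\ell_T(\theta)\}=\sum_kZ_T(\beta_k,\eta_k).$$

**Lemma 3 (Fluctuations).** *The following hold, without using the lower bound in Assumption 2(c).*

*(i) The function $\ell_T$ is Lipschitz on $\Theta$ with constant $O_p(T)$.*

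*(ii) The processes $Z_T$ are tight in the space of continuous functions on $\mathcal B\times H$. Their pointwise moments of every order are bounded, and every subsequential limit is centred Gaussian.*

*(iii) With probability tending to one, for all $\beta,\beta^\dagger,\eta$,*
$$|Z_T(\beta,\eta)-Z_T(\beta^\dagger,\eta)|\le\sqrt T\,r_T\,(|\beta-\beta^\dagger|+1/T).$$

*Proof.* We have $\|W\|_8^8\le K(1+T^{-1}\sum_{j,t}v_{jt}^4z_{jt}^8)$. By Minkowski's inequality, all moments of $\|W\|_8$ are bounded.

Take two points $(\beta,\eta)$ and $(\beta^\dagger,\eta^\dagger)$ at distance $\delta$, with residuals $x$ and $x^\dagger$. Assumptions 2(b) and (d) give
$$|F_\eta(x)-F_{\eta^\dagger}(x^\dagger)|\le KT\delta(1+\|W\|_4^4). \tag{B.7}$$
This proves (i).

*Tightness.* The derivatives of $F_\eta$ are
$$\nabla F_\eta(x)=-xe_\eta(x^2),\qquad \nabla^2F_\eta(x)=-\operatorname{diag}(e_\eta)+\operatorname{diag}(x)\Sigma_\eta\operatorname{diag}(x).$$
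Write $x=Ex+M_\beta\varepsilon$. The operator $M_\beta$ is linear in $\beta$, and it and its adjoint have norm at most $K|\beta|$ in every $\|\cdot\|_p$. Then
$$\nabla_zZ_T=T^{-1/2}v^{1/2}M_\beta'\nabla F_\eta(x).$$
Hölder's inequality gives $|\nabla_zZ_T|\le K\|\nabla F_\eta(x)\|_4\le K\|W\|_4$. So (B.5) bounds the moments.

Let $e=e_\eta(x^2)$ and $e^\dagger=e_{\eta^\dagger}((x^\dagger)^2)$. Assumptions 2(c) and (d) give $\|e-e^\dagger\|_2\le K\delta(1+\|W\|_4^2)$. Since $\|e-e^\dagger\|_\infty\le K$, we have $\|e-e^\dagger\|_8\le K\|e-e^\dagger\|_2^{1/4}$. Therefore
$$\|xe-x^\dagger e^\dagger\|_4\le K\|x-x^\dagger\|_4+\|x\|_8\|e-e^\dagger\|_8\le K\delta^{1/4}(1+\|W\|_8)^2.$$
The same bound holds for the increment of $\nabla_zZ_T$. By (B.5), the increment of $Z_T$ has $L^p$ norm at most $K_p\delta^{1/4}$ for every $p$. Kolmogorov's criterion gives tightness.

*Normality.* We have
$$\|\nabla^2F_\eta(x)\|_{op}\le K(1+\|W\|_\infty^2)\le Kv_{\max}(1+\|z\|_\infty^2). \tag{B.8}$$
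Thus $\|\nabla_z^2Z_T\|_{op}$ has $L^4$ norm at most $KT^{-1/2}v_{\max}^2\log T$, which tends to zero.

Take any finite linear combination of values of $Z_T$, along a subsequence on which its variance converges. If the limiting variance is positive, (B.6) gives a normal limit. Otherwise the combination tends to zero. This proves (ii).

*The modulus in $\beta$.* When $\eta=\eta^\dagger$, (B.8) bounds the increment of $\nabla_zZ_T$ by
$$K\delta v_{\max}^{3/2}(1+\|z\|_\infty^2)\|W\|_2.$$
The increment of $Z_T$ thus has $L^p$ norm at most $K_p\delta v_{\max}^{3/2}\log T$.

Take $T^{-3}$-nets of $\mathcal B$ and $H$, of polynomial size. Markov's inequality with large $p$ and a union bound give the bound $\frac12T^\epsilon v_{\max}^{3/2}\delta$ simultaneously on the nets. By (B.7), moving to the nets changes $Z_T$ by $O_p(T^{-5/2})$. This proves (iii). ∎

The last lemma adapts Lemma 2.6 of Kim and Pollard (1990) so that it is uniform in the drift. A *$b$-maximizer* of a function is a point at which it is within $b$ of its maximum.

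**Lemma 4 (Near-maximizers).** *Let $S$ be a centred Gaussian process with continuous paths on a compact metric space. Let $\mathcal K$ be a compact set of pairs on which $\operatorname{Var}(S(\theta_1)-S(\theta_2))>0$. There is $K$ such that, for every continuous nonrandom $\mu$ and every $b>0$,*
$$P(\text{some pair in }\mathcal K\text{ consists of two }b\text{-maximizers of }S+\mu)\le Kb.$$

*Proof.* Fix a pair in $\mathcal K$ and put $\chi=S(\theta_1)-S(\theta_2)$. Gaussian regression gives $S=a\chi+S^\perp$. Here $S^\perp$ is independent of $\chi$, the function $a$ is continuous, and $a(\theta_1)-a(\theta_2)=1$.

Choose neighbourhoods $\mathcal N_1,\mathcal N_2$ of the two points with $\inf_{\mathcal N_1}a-\sup_{\mathcal N_2}a\ge1/2$. Given $S^\perp$, the difference
$$\sup_{\mathcal N_1}(S+\mu)-\sup_{\mathcal N_2}(S+\mu)$$
increases in $\chi$ at rate at least $1/2$. If both neighbourhoods contain $b$-maximizers, this difference lies in $[-b,b]$. Then $\chi$ lies in an interval of length at most $4b$, which has probability at most $Kb$.

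Cover $\mathcal K$ by finitely many sets $\mathcal N_1\times\mathcal N_2$. The cover does not depend on $\mu$. ∎

## Appendix C. Proofs of the large-sample results

**Proof of Theorem 2.** By Lemma 3(i), $\ell_T\ge\max\ell_T-O_p(1)$ on a ball of radius $1/T$ around a maximizer. Assumption 3 then gives
$$\Pi(\mathcal L_T(\log^2T)^c\mid y)\le KT^K\exp\{-\log^2T+O_p(1)\}\to_p0.$$

Now let $b_T=o(T)$. All stochastic orders below are uniform over $\theta\in\mathcal L_T(b_T)$. Since $\sup_\Theta|S_T|=O_p(1)$ and $\max_\Theta\bar\ell_T=\ell^*$, we have $\bar\ell_T(\theta)\ge\ell^*-o_p(T)$. By (B.1),
$$\Delta=o_p(1),\qquad g_k=o_p(T).$$

We next project $\theta$ on $\Theta^\circ$. Set to zero the entries of each row of $U$ outside its assigned block. The resulting matrix is within $\Delta$ of $U$ and within $2\Delta$ of $O(n)$. For $\Delta<1/2$ it is invertible, so it is a row permutation of a block diagonal matrix with square blocks. Its orthogonal polar factor $U^\circ$ has the same block pattern. Hence $U^\circ\in\mathcal U$ and $|U-U^\circ|\le3\Delta$.

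Let $\theta^\circ$ have coordinates $U^\circ$, $B_*$ and the same $\xi_k$ as $\theta$. With probability tending to one, Lemma 1 gives $\theta^\circ\in\Theta^\circ$. Also $|\theta-\theta^\circ|\le K\Delta$. By (A.5) and (B.1), with probability tending to one,
$$\bar\ell_T(\theta)-\bar\ell_T(\theta^\circ)\le-cT\Delta^2+\sum_k\lambda_k|g_k|\le-cT\Delta^2/2. \tag{C.1}$$
Since $\ell_T(\theta)-\ell_T(\theta^\circ)\ge-b_T$, Lemma 3(iii) gives
$$cT\Delta^2\le b_T+KTr_T(\Delta+1/T).$$
Therefore $\Delta=O_p(r_T+\sqrt{b_T/T})$.

Finally, $T^{-1}\sum_t\varepsilon_t\varepsilon_t'=I+O_p(T^{-1/2})$ by Chebyshev's inequality. At $\theta^\circ$, the residual $x_k$ is a positive multiple of $u_k^{\circ\prime}\varepsilon$. So $C(\theta^\circ)=C_*U^{\circ\prime}+O_p(T^{-1/2})$. The map $C(\cdot)$ is Lipschitz on $\Theta$ with constant $K\|W\|_2$. Hence
$$|C(\theta)-C_*U^{\circ\prime}|\le O_p(1)\,(\Delta+T^{-1/2}). \tag{C.2}$$
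Taking $b_T=\log^2T$ gives the rate $O_p(r_T)$. Applying this with $\epsilon/2$ in place of $\epsilon$ gives the stated bound. ∎

**Proof of Theorem 3.** It suffices to argue along subsequences. We may thus assume that $D$ converges and that $Z_T$ converges in distribution. On $\Theta^\circ$, in the coordinates $(U,\xi)$, the process $S_T$ then converges to a continuous centred Gaussian process $S$. Its covariances converge too, by the moment bounds.

*Step 1: different rotations have different fluctuations.* Let $\mathrm{He}_4(x)=x^4-6x^2+3$. For a unit vector $q\in\mathbb R^n$, define
$$\mathcal H_T(q)=T^{-1/2}\sum_t\mathrm{He}_4(q'z_t),$$
which has variance 24. At a point of $\Theta^\circ$, the residuals are $x_{kt}=\tau_k\tilde v_{j(k),t}^{1/2}\,u_k'z_t$.

We use two Gaussian identities. The first is
$$E[\mathrm{He}_4(q'z_t)\mid u_k'z_t]=(q'u_k)^4\,\mathrm{He}_4(u_k'z_t).$$
The second is $4v^2\partial_v^2\varphi_v(x)=\mathrm{He}_4(x/\sqrt v)\varphi_v(x)$, where $\varphi_v$ is the $N(0,v)$ density. Together they give
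$$\operatorname{Cov}(S_T(\theta),\mathcal H_T(q))=\sum_k\alpha_k(q'u_k)^4,\qquad \alpha_k=\frac4T\sum_t\tilde v_{j(k),t}^2\frac{\partial^2G_{\xi_k}}{\partial v_t^2}(\tilde v_{j(k)}). \tag{C.3}$$
By the curvature bound (B.2), $\alpha_k\in[c,K]$.

Suppose $\operatorname{Var}(S(\theta)-S(\theta^\dagger))=0$. Pass to a further subsequence on which the coefficients in (C.3) converge. Cauchy–Schwarz and homogeneity give
$$\sum_k\alpha_k(q'u_k)^4=\sum_k\alpha_k^\dagger(q'u_k^\dagger)^4\quad\text{for all }q\in\mathbb R^n,$$
with all limiting coefficients positive.

The Hessian of the left side has eigenvectors $u_k$ and eigenvalues $12\alpha_k(q'u_k)^2$. These eigenvalues are distinct for generic $q$. The same matrix has eigenvectors $u_k^\dagger$. So the rows of $U$ and $U^\dagger$ agree up to order and sign.

*Step 2: near-maximizers agree.* Fix $\delta>0$. Let $\mathcal K$ be the set of pairs in $\Theta^\circ$ with $d_\pm(U',U^{\dagger\prime})\ge\delta$. By Step 1, Lemma 4 applies to $\mathcal K$.

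Write $T^{-1/2}\ell_T=S_T+\mu_T$, where $\mu_T=T^{-1/2}\bar\ell_T$. Use a Skorokhod representation in which $S_T\to S$ uniformly. Let $a_T\to0$ and fix $b>0$. With probability tending to one, every $a_T$-maximizer of $S_T+\mu_T$ is a $b$-maximizer of $S+\mu_T$.

Lemma 4 is uniform in $\mu_T$, and $b$ is arbitrary. So the probability that $\mathcal K$ contains a pair of $a_T$-maximizers tends to zero.

*Step 3: the maximizer is uniform.* On $\Theta^\circ$, the log-likelihood is a function of $\xi$ and of the path $UD\varepsilon$. Let $\hat U(\varepsilon)$ be the $U$-coordinate of a measurable maximizer. Draw an auxiliary $O$ uniformly from $\mathcal Q$, independently of the data.

Since $O$ commutes with $D$, the matrix $\hat U(O\varepsilon)O$ is also the $U$-coordinate of a maximizer for the data $\varepsilon$. The law of $\varepsilon$ is invariant under $\mathcal Q$, so $O\varepsilon$ is independent of $O$. Write $\hat U(O\varepsilon)=PQ_0$, with $P$ a permutation and $Q_0\in\mathcal Q$. Then $\hat Q_T=(Q_0O)'$ is uniform on $\mathcal Q$, and $P\hat Q_T'$ is the $U$-coordinate of a maximizer.

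*Step 4: return to $\Theta$.* Let $\theta\in\mathcal L_T(b_T)$ with $b_T=o(\sqrt T)$. By (C.1), $\bar\ell_T(\theta^\circ)\ge\bar\ell_T(\theta)$ with probability tending to one. Tightness gives $S_T(\theta)-S_T(\theta^\circ)=o_p(1)$ uniformly.

So every such $\theta^\circ$ is an $a_T$-maximizer of $T^{-1/2}\ell_T$ on $\Theta^\circ$, for some nonrandom $a_T\to0$ and with probability tending to one. Steps 2 and 3 give $d_\pm(U^{\circ\prime},\hat Q_T)=o_p(1)$ uniformly. Now (C.2) proves the first assertion. The second follows from Theorem 2. ∎

**Proof of Corollary 1.** The oscillation of $\psi$ on the $\delta$-ball around $(C_\infty Q,B_*)$ tends to zero with $\delta$, for almost every $Q$. The law of $\hat Q_T$ is uniform for every $T$. Theorems 2 and 3 therefore imply that the posterior of $\psi$ concentrates within $o_p(1)$ of $\psi(C_\infty\hat Q_T,B_*)$. So do its quantiles.

For an atomless law on the line, the supremum of the masses of intervals of length $\delta$ tends to zero with $\delta$. This gives the coverage claim. ∎

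**Proof of Theorem 4.** (a) With probability tending to one, the selected $\theta$ lies in $\mathcal L_T(\log^2T)$. The proof of Theorem 2 then gives $\|\hat\varepsilon_k-u_k^{\circ\prime}\varepsilon\|_4=O_p(r_T)$.

Every fourth-order sample moment of $\varepsilon$ is within $O_p(T^{-1/2})$ of its mean. For fixed $U\in\mathcal U$, the variables $u_k'\varepsilon_t$ are independent normal with variances $v_{j(k),t}$. Their sample fourth moments are bounded linear combinations of those of $\varepsilon$, so the approximation is uniform in $U$. Hence
$$\hat D_{ik}=\|v_{j(i)}-v_{j(k)}\|_2^2+O_p(r_T).$$
The first term is zero within blocks and bounded away from zero across blocks. Since $r_T=o(T^{-1/6})$, the estimated blocks are correct with probability tending to one. On that event $\{C_*U^{\circ\prime}U':U\in\hat{\mathcal U}\}=\mathcal C$, and (C.2) gives the result.

(b) By (C.2), every point of the estimated set is within $o_p(1)$ of $\mathcal C$, uniformly. Conversely, each $U\in\mathcal U$ belongs to a point of $\Theta^\circ$ with $\bar\ell_T=\ell^*$. Since $\sup|S_T|=O_p(1)$, all these points lie in $\mathcal L_T(b_T)$ with probability tending to one. Their impact matrices are $C_*U'+O_p(T^{-1/2})$, uniformly in $U$. ∎

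## Appendix D. Proofs for the standard working models

**Proof of Proposition 1.** In this proof, $E_s$ and $\operatorname{Var}_s$ refer to the latent variables given $s$.

*Stochastic volatility.* Let $\Gamma_{tr}=\omega^2\rho^{|t-r|}/(1-\rho^2)$, and fix $\gamma\in(\rho_1,1)$. We have $f_\eta(0)=-\frac T2\log2\pi+\mathbf1'\Gamma\mathbf1/8$. Also $(1+s_t)e^{-w_ts_t/2}\le1+2/w_t$. Expanding the product shows that, under the prior for $h$,
$$E\prod_t(e^{-h_t/2}+2e^{h_t/2})\le3^Te^{T\|\Gamma\|_{op}/8}.$$
These facts prove (a).

The conditional density of $h$ is proportional to
$$\exp\Big\{-\tfrac12h'\Gamma^{-1}h-\tfrac12\sum_t(h_t+s_te^{-h_t})\Big\}.$$
Its negative logarithm has Hessian at least $\Gamma^{-1}$. The inequality of Brascamp and Lieb (1976) therefore gives
$$\operatorname{Var}_s\phi(h)\le\|\Gamma\|_{op}\,E_s|\nabla\phi|^2. \tag{D.1}$$

At $s=0$ the law is $N(-\Gamma\mathbf1/2,\Gamma)$. Its precision matrix has nonpositive off-diagonal entries, so increasing functions are nonnegatively correlated (Karlin and Rinott, 1980). Passing from $0$ to $s$ reweights this law by an increasing function of $h$, while $w_t^2$ is decreasing in $h$. Hence $E_sw_t^2\le E_0w_t^2\le K$. This proves (b). With (D.1), it also gives $\operatorname{Var}_s(a'w)\le K|a|^2$, which is the upper bound in (c).

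Integration by parts yields
$$E_sh=\tfrac12\Gamma\,(s\,e_\eta(s)-\mathbf1). \tag{D.2}$$
Together with (D.1), this gives $E_sh_t^2\le K(1+\bar s_t)^2$. Since $\bar s_{t\pm1}\le\bar s_t/\gamma$, the neighbours of $h_t$ are bounded by $K(1+\bar s_t)$ with probability at least $1/2$.

The variance of $w_t$ given those neighbours is a positive continuous function of the neighbours, $s_t$ and $\eta$. This function has one form at interior dates and one at the endpoints. By compactness, there is a positive nonincreasing $\kappa$ with
$$E_s\operatorname{Var}_s(w_t\mid h_{t\pm1})\ge2\kappa(\bar s_t).$$
Conditioning on the even dates makes the odd dates independent, and conversely. Averaging the two resulting variance bounds gives $\operatorname{Var}_s(a'w)\ge\sum_ta_t^2\kappa(\bar s_t)$. This completes (c).

Let $\dot\Omega$ be the derivative of $\Gamma^{-1}$ in one coordinate of $\eta$. Its operator norm is bounded. The corresponding score is
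$$\mathsf s=\tfrac12\operatorname{tr}(\Gamma\dot\Omega)-\tfrac12h'\dot\Omega h.$$
We have $\partial_\eta f_\eta=E_s\mathsf s$ and $\partial_\eta(a'e_\eta)=\operatorname{Cov}_s(a'w,\mathsf s)$. By (D.1),
$$|E_s\mathsf s|+\operatorname{Var}_s\mathsf s\le K(T+E_s|h|^2)\le KT(1+\|s\|_2^2).$$
Cauchy–Schwarz and integration along a segment in $H$ prove (d).

*Markov switching.* Parts (a) and (b) follow from the bounds on the levels. Given $s$, the states form a Markov chain with transitions $p_{ij}b_{tj}/\sum_{j'}p_{ij'}b_{tj'}$, for some positive numbers $b_{tj}$. Each transition probability is at least $p_0b_{tj}/\sum_{j'}b_{tj'}$, a bound that does not depend on $i$. The chain thus forgets its state at the geometric rate $1-p_0$. Consequently
$$\operatorname{Var}_s\sum_t\phi_t\le K\sum_t\sup|\phi_t|^2$$
for functions $\phi_t$ of the states at $t-1$ and $t$. This gives the upper bound in (c).

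Given its neighbours, each state has probability at least $ce^{-Ks_t}$. The argument with even and odd dates then gives the lower bound.

The complete-data score is a sum of the above form with $|\phi_t|\le K(1+s_t)$. Part (d) follows as before. Differentiating $w_t$ with respect to a level adds only a bounded term.

*Student-$t$ errors.* With $\nu$ degrees of freedom, the $w_t$ are conditionally independent gamma variables. Their means are $(\nu+1)/(\nu+s_t)$ and their variances are $2(\nu+1)/(\nu+s_t)^2$. Moreover,
$$f_\nu(s)=Tk(\nu)-\frac{\nu+1}2\sum_t\log(1+s_t/\nu)$$
for a smooth function $k$. Parts (a)–(d) follow directly from these formulas. ∎

**Proof of Corollary 2.** Let $f_0(s)=-\frac T2\log2\pi-\frac12\sum_ts_t$ be the function (2) for $\omega=0$. Let $J_0$ be the corresponding best expected fit. For each $v_j$ it is attained at $\tau=1$.

*Some stochastic volatility fits strictly better.* Take $\rho=0$ and $\omega\le1$. In (2), shift $h_t$ by $a_t=\omega^2(s_t-1)/2$ and apply Jensen's inequality. This gives
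$$f_\eta(s)\ge-\frac T2\log2\pi-\sum_t\Big(\frac{a_t}2+\frac{s_t}2e^{\omega^2/2-a_t}+\frac{a_t^2}{2\omega^2}\Big).$$
Since $e^u\le1+u+u^2$ for $u\le1$,
$$f_\eta(s)\ge f_0(s)+\frac{\omega^2}8\sum_t(s_t^2-4s_t+1)-K\omega^4\sum_t(1+s_t^3).$$
At $s=v_jz^2$, the expected gain is at least $T(\frac38\omega^2\|v_j-1\|_2^2-K\omega^4)$. For a small fixed $\omega_*\le\omega_1$, this is at least $c_1T$ with $c_1>0$.

For any $\omega_0\le\omega_*$, compute $J$, $D$ and $\ell^*$ from the model with $\omega\in[\omega_0,\omega_1]$. Then $J_0(\tilde v_j)\le-c_1T$ for all $j$. The threshold $R_0$ can be chosen independently of $\omega_0$, because the constants in Assumption 2(a)–(b) do not depend on it.

*Very small $\omega$ fits almost no better than zero.* By (D.2),
$$e_{\eta,t}(s)\ge1-E_sh_t\ge1-K\omega^2\bar s_t.$$
Convexity gives $f_\eta(s)\le f_\eta(0)-\frac12s'e_\eta(s)$. Hence
$$f_\eta(s)\le f_0(s)+K\omega^2T(1+\|s\|_2^2), \tag{D.3}$$
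with $K$ independent of $\omega$.

Suppose $\theta$ has some $\omega_k<\omega_0$. Set all such $\omega_k$ to zero and call the result $\theta^\dagger$. In (A.2), each affected row contributes at most $-c_1T$, and all other terms after $\ell^*$ are nonpositive. So $\bar\ell_T(\theta^\dagger)\le\ell^*-c_1T$.

Lemma 3 also applies to $f_0$. Chebyshev's inequality for $\|\varepsilon\|_4^4$ gives $\|W\|_4\le K$ with probability tending to one. By (D.3), uniformly over these $\theta$,
$$\ell_T(\theta)\le\ell^*-c_1T+K\omega_0^2T+O_p(\sqrt T).$$
Choose $\omega_0$ with $K\omega_0^2<c_1/2$.

As in the proof of Theorem 2, the posterior normalizing constant is at least $\exp\{\ell^*-O_p(\sqrt T)\}$. The region $\{\min_k\omega_k<\omega_0\}$ therefore has exponentially small posterior mass. For any $b_T=o(T)$, it is also disjoint from $\mathcal L_T(b_T)$ with probability tending to one. On its complement, the working model and the renormalized prior satisfy Assumptions 2 and 3. The remaining claims follow. ∎
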